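\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\alg}{\textup{\textsc{Alg}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{A Polynomial-Time Competitive-Ratio Approximation Scheme\\
for Related Machines in the Online-List Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic online makespan minimization on $m$ uniformly related machines, where jobs arrive one by one and cannot be preempted. Megow and Wiese gave a competitive-ratio approximation scheme for constant~$m$. We give one that is polynomial in~$m$ for every fixed accuracy. For arbitrary speeds, it computes in time $m^{O(1/\eps^7)}$ an online algorithm whose competitive ratio is within a factor $1+\eps$ of the best possible for these speeds, and it determines that ratio to the same accuracy. Within the same time bound we approximate the worst ratio over all speed vectors of length~$m$. To our knowledge, a scheme polynomial in~$m$ was previously known only for identical machines.
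\end{abstract}

\section{Introduction}

Makespan minimization on uniformly related machines is a basic problem in online scheduling. There are $m\ge2$ machines with a known speed vector $\bs=(s_1,\dots,s_m)$, and a job of size~$p$ takes time $p/s_i$ on machine~$i$. Speeds and sizes are positive rationals. In the \emph{online-list} model, each job has to be placed on one machine, for good, before the next job becomes known. The objective is the largest completion time of a machine. This is the online-list variant of $\mathrm{Q}||C_{\max}$. The number of machines is part of the input, and all our algorithms are deterministic.

Let $A(I)$ be the makespan of an online algorithm~$A$ on a job list~$I$, and let $\opt(I)$ be the optimal offline makespan. The \emph{competitive ratio} of~$A$ is $\rho_A(\bs)=\sup_I A(I)/\opt(I)$; no additive constant is allowed. We write $\rho^*(\bs)=\inf_A\rho_A(\bs)$, where $A$ ranges over all online algorithms, efficient or not. The supremum of $\rho^*(\bs)$ over all speed vectors of length~$m$ is denoted by~$\rho^*_Q(m)$. We use the following version of a notion due to G\"unther, Maurer, Megow and Wiese~\cite{GMMW}.

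\begin{defn}
Given $\bs$ and $\eps>0$, a \emph{competitive-ratio approximation scheme} outputs an online algorithm $\alg$ and a number $\rho'$ with
\[
\rho'\le\rho^*(\bs)\le\rho_{\alg}(\bs)\le(1+\eps)\rho'.
\]
It runs in \emph{polynomial time} if, for fixed~$\eps$, both the scheme and $\alg$ take time polynomial in~$m$ and in the encoding length of their input.
\end{defn}

Megow and Wiese~\cite{MW} obtained a scheme for constant~$m$. It rests on the fact that a nearly optimal algorithm needs to distinguish only finitely many situations. We ask how many situations are needed as $m$ grows. Do polynomially many suffice for every speed vector, up to renaming machines, so that one can schedule nearly optimally in polynomial time? We show that the answer is yes.

\subsection{Related Work}

The first constant competitive ratio for related machines was $8$, by Aspnes et al.~\cite{AAFPW}. Berman, Charikar and Karpinski~\cite{BCK} improved it to $3+\sqrt8$, and Ebenlendr and Sgall~\cite{ES} proved a lower bound of $2.564$. Recently, Chen and Xiao~\cite{CX} showed that $e\le\sup_m\rho^*_Q(m)\le4.858$. These bounds concern the worst speeds. For two machines the optimal ratio is known for each pair of speeds~\cite{ENSSW}. If preemption is allowed, an algorithm of Ebenlendr, Jawor and Sgall~\cite{EJS} is optimal for every speed vector. Our result is an approximate counterpart of theirs for the non-preemptive problem.

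Competitive-ratio approximation schemes were first developed for jobs arriving over time~\cite{GMMW}. In the online-list model, Megow and Wiese~\cite{MW} treat a constant number of identical or related machines. They enumerate all maps from classes of configurations to machines, and already the number of classes is exponential in~$m$. Independently, Chen, Ye and Zhang~\cite{CYZ} reduced the problem to a finite game. On identical machines their scheme is polynomial in~$m$, with exponent $2^{O(\eps^{-2}\log^2(1/\eps))}$. They also cover unrelated machines, but only for constant~$m$. For online bin stretching with a fixed number of bins, Lhomme, Catusse and Brauner~\cite{LCB} prove that the finite games used in computer searches converge to the optimal ratio.

Offline, the first polynomial-time approximation scheme for an arbitrary number of related machines is due to Hochbaum and Shmoys~\cite{HS}. We use the following two results without proof.
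\begin{compactitem}
\item[(A)] For every speed vector, $\rho^*(\bs)\le3+\sqrt8<6$~\cite{BCK}.
\item[(B)] An offline schedule of makespan at most $(1+\eps)\opt$ can be computed in time $2^{O(\eps^{-2}\log^3(1/\eps))}$ times a polynomial in the input length~\cite{Jansen}.
\end{compactitem}

\subsection{Our Results}

We give a competitive-ratio approximation scheme for related machines with running time $m^{O(1/\eps^7)}$ (Theorem~\ref{thm:main}). Here and below, time bounds omit a factor polynomial in the encoding length of the input. Thus, for each fixed~$\eps$, a single polynomial-time algorithm has a ratio within $1+\eps$ of that of every deterministic online algorithm, on every speed vector. The lower bound~$\rho'$ can be forced with $m^{O(1/\eps^7)}$ jobs. For identical machines, the exponent of~\cite{CYZ} drops from exponential to polynomial in~$1/\eps$. We also approximate $\rho^*_Q(m)$, and find nearly worst speeds, within the same time bound (Theorem~\ref{thm:worst}).

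To see the difficulty, take $2^k$ machines of speed $2^{-k}$ for each of about $\log m$ values of~$k$. All these levels have the same total speed. Counting the machines of each speed and rounded load, as one does for identical machines, takes $\Theta(\log^2m)$ bits and leads to $m^{\Theta(\log m)}$ situations. The offline scheme of~\cite{HS} avoids this by passing through the levels one after the other. An adversary, however, can return to any level at any time.

We therefore keep all levels at once, but spend only a constant number of bits per level on average. Equal jobs are grouped into batches and equal machines into bundles. The errors caused by grouping are absorbed by much faster machines. The volume of a group is proportional to a slope of the lower convex hull of the cumulative speeds. This choice makes the groups small enough for all errors to be absorbed together, and large enough for the counters to be short. The slopes are also monotone, which lets us keep exact accounts of the space reserved for small jobs.

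Geometric rounding, containers for small jobs and the forgetting of old phases are ideas from~\cite{GMMW,MW}, and solving a finite game follows~\cite{CYZ}. As in~\cite{HS}, we use that the exact size of a job matters only on a narrow range of speeds. What we add is the compressed game and the two simulations that relate it to online algorithms.

\paragraph{Outline of the paper.} Section~\ref{sec:given} develops the scheme for a given speed vector. Section~\ref{sec:worst} treats the worst case over all speeds, and Section~\ref{sec:concl} lists open problems.

\section{Machines with Given Speeds}\label{sec:given}

We first round the input and choose the group sizes. We then define the game, count its positions, and prove that it determines the optimal competitive ratio up to a small error.

Let $\eps=1/q$, where $q=2^r$ for an integer $r\ge5$. It suffices to achieve accuracy $1+O(\eps)$. All constants in $O(\cdot)$ are absolute, and logarithms are binary. Job sets are multisets, $+$ denotes their union, and their \emph{volume} is their total size.

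\subsection{Restrictions at $1+O(\eps)$ loss}

Write $\bt\preceq_\alpha\bs$ if the machines of $\bt$ can be mapped to those of $\bs$ so that the speeds mapped to machine~$i$ sum to at most $\alpha s_i$. Such a map converts a schedule on $\bt$, job by job, into a schedule on $\bs$ whose makespan is at most $\alpha$ times as large. Applying this to online and to optimal schedules gives the following.

\begin{prop}\label{prop:emulate}
Suppose that $\bt\preceq_\alpha\bs$ and $\bs\preceq_1\bt$. An online algorithm for either vector yields one for the other whose ratio on each instance is at most $\alpha$ times as large.
\end{prop}

A number in $[2^{-k},2^{1-k})$, where $k\in\mathbb Z$, has \emph{level}~$k$. It is \emph{round} if it is a multiple of $\eps2^{-k}$. Each level has $q$ round numbers, and doubling and halving preserve roundness. The level of a job or a machine is that of its size or speed.

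Scale the largest speed to~$1$, delete all machines slower than $\eps/m$, and round the other speeds down to round numbers. The deleted machines can be mapped to a fastest one, so Proposition~\ref{prop:emulate} applies with $\alpha=(1+\eps)^2$. Hence we assume that $\bs$ is \emph{normal}: it has at most $m$ machines, its largest speed is~$1$, and all its speeds are round and at least $\eps/(2m)$. In this section $\opt$ always refers to these machines.

Put $K=\lceil\log(2m/\eps^3)\rceil$ and $p_0=2^{-K}$. Let $P$ be the set of round numbers in $[p_0,1]$; it contains all speeds. A size~$p$ is \emph{small} for a speed~$s$ if $p\le\eps^2s$, and \emph{large} otherwise. Note that $p_0$ is small for every speed. Let $F_k$ be the total speed of the machines of level at most~$k$. Then $1\le F_0\le F_1\le\dots\le m$, and $F_k=F_K$ for $k>K$.

\subsection{Batches and Bundles}

The next lemma divides the available speed among the levels. Its construction is familiar from fair allocation: the vector is the lexicographically optimal base of a nested polymatroid~\cite{Fujishige}, and (ii) is the condition of proportional fairness.

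\begin{lemma}\label{lem:hull}
One can compute in polynomial time numbers $\frac1{K+1}\le V_0\le\dots\le V_K\le m$ such that
\begin{compactenum}[(i)]
\item $V_0+\dots+V_k\le F_k$ for $0\le k\le K$, and
\item if $x_0,\dots,x_K\ge0$ and $x_0+\dots+x_k\le F_k$ for $0\le k\le K$, then $\sum_kx_k/V_k\le K+1$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $G$ be the lower convex hull of the points $(-1,0),(0,F_0),\dots,(K,F_K)$, and put $V_k=G(k)-G(k-1)$. These slopes are nondecreasing and satisfy~(i). Also $V_0=\min_kF_k/(k+1)\ge1/(K+1)$ and $V_K\le F_K\le m$.

Let $c_k=1/V_k-1/V_{k+1}$ for $k<K$, and $c_K=1/V_K$. These numbers are nonnegative. If $c_k>0$, then $(k,F_k)$ is a vertex of the hull, so $F_k=G(k)$. Summation by parts gives
\[
\sum_k\frac{x_k}{V_k}=\sum_kc_k(x_0+\dots+x_k)\le\sum_kc_kG(k)=\sum_k\frac{V_k}{V_k}=K+1.\qedhere
\]
\end{proof}

Extend the sequence by $V_k=1/(K+1)$ for $k<0$ and $V_k=V_K$ for $k>K$. Define
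\[
W=q^{33q^2},\qquad L=3r+5,\qquad D=2LW,\qquad \delta=\frac{\eps^2}{4D}.
\]
The roles of $W$, $L$ and $D$ appear in Lemma~\ref{lem:lower}. For now we note that $\log(1/\delta)=O(q^2r)$. For $k\in\mathbb Z$, let $U_k$ be the largest power of two, possibly with negative exponent, that is at most $\delta V_{k-r-1}$. The group size of level~$k$ is
\[
g_k=\max\{1,\,2^kU_k\}.
\]
Both $(U_k)$ and $(g_k)$ are nondecreasing sequences of powers of two. Moreover, $g_k$ is an integer multiple of $2^kU_k$, and $g_k=1$ for $k\le r$.

Call a multiset of elements of~$P$ \emph{thin} if each number of level~$k$ occurs at most $Dg_k$ times, and does not occur at all if $g_k=1$.

\begin{lemma}\label{lem:thin}
A thin job set has no job of level at most~$r$. For $k>r$, its jobs of level at most~$k$ have volume at most $\frac\eps2F_{k-r-1}$. It can be scheduled with makespan at most $2\eps$ on any set of machines in which, for all $k\ge0$, those of level at most~$k$ have total speed at least $F_k/2$.
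\end{lemma}
\begin{proof}
If level~$k$ occurs, then $g_k=2^kU_k>1$, and so $r<k\le K$. The volume of this level is at most $q\cdot Dg_k\cdot2^{1-k}=2qDU_k\le\frac\eps2V_{k-r-1}$. Lemma~\ref{lem:hull}(i) now gives the volume bound.

Schedule the jobs in order of nonincreasing size. When a job of level~$k$ is next, the volume placed so far is less than $\frac\eps2F_{k-r-1}$. So some machine of level at most $k-r-1$ has completion time below~$\eps$. We put the job there, where it takes time at most $2^{1-k}/2^{r+1-k}=\eps$.
\end{proof}

For $p\in P$ of level~$k$, the \emph{batch} $B_p$ consists of $g_k$ jobs of size~$p$. A job of size $p\in P\cup(0,p_0)$ has \emph{type} $\max\{p,p_0\}$. To compare job sets in a way that remains valid after further arrivals, we use
\[
d(Y,Y')=\sup_Z|\opt(Y+Z)-\opt(Y'+Z)|,
\]
where $Z$ ranges over all job sets. This distance satisfies the triangle inequality and scales with the job sizes. Also, $d(Y_1+Y_2,Y_1'+Y_2')\le d(Y_1,Y_1')+d(Y_2,Y_2')$.

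\begin{lemma}\label{lem:batch}
Let $Y$ have sizes in $P\cup(0,p_0)$, and let $Y'$ be a union of batches. Suppose that, for each $p\in P$, the volumes of type~$p$ in $Y$ and $Y'$ differ by less than the volume of~$B_p$. Then $d(Y,Y')\le3\eps$.
\end{lemma}
\begin{proof}
Let $v$ be the volume of type~$p_0$ in~$Y$. Round $v/p_0$ to an integer, in the direction of the number of jobs of size $p_0$ in~$Y'$. Obtain $Y''$ from $Y$ by replacing the jobs of type~$p_0$ with this many jobs of size~$p_0$.

In any schedule, one of these two sets of tiny jobs can be exchanged for the other. Refill the vacated space on each machine, exceeding it by at most one job. What is left has volume less than~$p_0$ and may go anywhere. No machine gains more than $2p_0$ in volume, so $d(Y,Y'')\le2\eps^2$.

The multiplicities of a size of level~$k$ in $Y''$ and $Y'$ differ by at most $g_k-1$. Thus $Y''\setminus Y'$ and $Y'\setminus Y''$ are thin. Since $\opt$ is monotone and subadditive, Lemma~\ref{lem:thin} gives $d(Y'',Y')\le2\eps$.
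\end{proof}

Now let $s$ be a speed of level~$k$ that occurs $n_s\ge1$ times in~$\bs$. A \emph{bundle} consists of $g_k$ machines of speed~$s$. We form $n_s$ bundles if $g_k=1$, and $\fl{n_s/g_k}+D$ bundles otherwise. Let $\bs^+$ consist of the machines of all bundles. It arises from $\bs$ by adding a thin multiset of speeds. Viewing the added speeds as job sizes in Lemma~\ref{lem:thin}, we obtain the following.

\begin{prop}\label{prop:plus}
We have $\bs^+\preceq_{1+2\eps}\bs$. The machines of level at most~$k$ in $\bs^+$ have total speed at most~$2F_k$.
\end{prop}

\subsection{A Game with Few Positions}

For a job set~$J$, let $E(J)\in[\opt(J),(1+\eps)\opt(J)]$ be the makespan that algorithm~(B) returns on the sorted list of its jobs. For $R\in[1,6]$ we define a game between an adversary and a scheduler. In it, the height of a bundle stands for the completion time of its machines, and an account holds space that has been reserved but not yet used.

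\begin{defn}
A \emph{position} of the game $\Gamma(R)$ consists of
\begin{compactitem}
\item a union of batches $J$,
\item a \emph{height} for each bundle, which is a multiple of $\eps^3$,
\item the balance of a \emph{private account} for each $p\in P$ and of a \emph{shared account} for each speed~$s$,
\item the batch that is waiting to be paid for, if there is one.
\end{compactitem}
We identify positions that differ only by a permutation of bundles of equal speed. Initially $J$ is empty, no batch is waiting, and all heights and balances are zero.
\end{defn}

If no batch is waiting, the adversary makes one of two moves.
\begin{description}
\item[Release.] Choose $p\in P$ with $E(J+B_p)\le2$ and add $B_p$ to~$J$. This batch is now waiting.
\item[Rescale.] Halve all sizes in~$J$. Then, for each $p\in P$, replace the jobs of type~$p$ by as many batches $B_p$ as fit into their volume. Halve all heights and round them down to multiples of~$\eps^3$. Set all balances to zero. This move starts a new \emph{phase}.
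\end{description}
While a batch $B_p$ is waiting, the scheduler makes moves of the following two kinds.
\begin{description}
\item[Raise.] Choose a bundle, say of $g$ machines of speed~$s$, and a \emph{letter}. A letter is either a size $p'\in P$ that is large for~$s$, or the symbol~$*$. The letter $p'$ deposits $gp'$ in the private account of~$p'$, and its \emph{cost} is $p'/s$ rounded up to a multiple of~$\eps^3$. The letter $*$ deposits $g\eps^2s$ in the shared account of~$s$, and its cost is~$\eps^2$. The cost is added to the height of the bundle. The move is allowed only if the new height is at most $R\cdot E(J)+50\eps$.
\item[Pay.] Withdraw the volume of $B_p$, first from the private account of~$p$ and then from the shared accounts of the speeds for which $p$ is small, slowest first. Each account is emptied before the next is used. If these accounts do not suffice, the adversary wins. Otherwise the batch stops waiting.
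\end{description}
The scheduler wins all infinite plays. Heights never exceed $12+50\eps\le16$, so the scheduler cannot postpone a payment forever. Furthermore, $\opt(J)\le2$ at all times. After a release this holds by the rules, and after a rescaling Lemma~\ref{lem:batch} gives $\opt(J)\le1+3\eps$.

\begin{lemma}\label{lem:count}
Every reachable position can be encoded with $O(q^6rK)$ bits. In particular, there are only $m^{O(1/\eps^7)}$ reachable positions.
\end{lemma}
\begin{proof}
Apart from the waiting batch, a position is determined by the following \emph{entries}:
\begin{compactitem}
\item for each $p\in P$, the volume of the jobs of size~$p$ in~$J$;
\item for each speed $s$ and each height, the total speed of the bundles with these data;
\item the balance of each account.
\end{compactitem}
Give each entry the level of its $p$ or~$s$. There are $O(q^4)$ entries per level.

\emph{Divisibility.} Put $u_k=\eps^3U_{k-2r}$. We claim that each entry of level~$k$ is an integer multiple of~$u_k$. If $x$ is round and has level~$k$, then $g_kx$ is a multiple of $\eps U_k$. This settles the first two kinds of entries. It also shows that deposits in a shared account of level~$j$ are multiples of $\eps^3U_j$.

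A size $p$ of level~$k$ is large only for speeds of level $j\ge k-2r$. For these, $g_j$ is a multiple of $2^{k-2r}U_{k-2r}$, so the deposit $g_jp$ is a multiple of~$u_k$. The volume of $B_p$ is one as well. Hence, after the private account has paid, its balance and the amount still due are multiples of~$u_k$. The payment then visits shared accounts of levels $k-2r\ge j_1\ge j_2\ge\cdots$. In the sequence $u_k,\eps^3U_{j_1},\eps^3U_{j_2},\dots$, each term is a multiple of the next. By induction, the balance of a shared account of level~$j$ therefore remains a multiple of $\eps^3U_j$, and thus of~$u_j$. This proves the claim.

\emph{Magnitude.} Let $M_k$ be the sum of the entries of level~$k$. As $\opt(J)\le2$, the jobs of level at most~$k$ have volume at most $2F_{k+1}$. The bundles of level at most~$k$ have total speed at most~$2F_k$. A machine of speed~$s$ contributes at most $16s$ to the deposits of one phase, and only machines of level at most $k+4$ contribute to accounts of level at most~$k$. So these accounts hold at most $32F_{k+4}$. Altogether,
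\[
M_0+\dots+M_k\le36F_{k+4}.
\]
Apply Lemma~\ref{lem:hull}(ii), with $x_j$ equal to the sum of $M_k/36$ over all $k$ with $\min\{k+4,K\}=j$. We get $\sum_{k=0}^KM_k/V_{k+4}\le36(K+1)$.

\emph{Encoding.} Since $\frac12\eps^3\delta V_{k-3r-1}\le u_k\le V_{k+4}$, we have
\[
\sum_{k=0}^K\log\Bigl(1+\frac{M_k}{u_k}\Bigr)
\le\sum_{k=0}^K\log\Bigl(1+\frac{M_k}{V_{k+4}}\Bigr)
+\sum_{k=0}^K\log\frac{V_{k+4}}{V_{k-3r-1}}
+(K+1)\log\frac2{\eps^3\delta}.
\]
The first sum on the right is $O(K)$. The second telescopes and is at most $(3r+5)\log(m(K+1))=O(rK)$. The last term is $O(q^2rK)$. Write each entry of level~$k$ as $b\,u_k$, and store the integer $b\le M_k/u_k$ in a prefix-free code with $O(1+\log(1+b))$ bits. The total length is $O(q^6rK)$. This is $O(q^7\log m)$, because $K=O(r\log m)$.
\end{proof}

\subsection{Online Algorithms and Strategies}

We now relate the game to online scheduling, in both directions. In each simulation, sizes and times are measured in a \emph{current unit}, a power of two that doubles with every rescaling.

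\begin{lemma}\label{lem:lower}
If the adversary has a winning strategy in $\Gamma(R)$, then for every online algorithm~$A$ there is a list $I$ of $m^{O(1/\eps^7)}$ jobs of integral sizes with $A(I)>R\cdot\opt(I)$.
\end{lemma}
\begin{proof}
The adversary can force a win in a number of moves that is at most the number of reachable positions. Let him do so, and pass each released batch to~$A$, which works on~$\bs$. We start with the unit $q2^K$, so that all actual sizes are integers. By Lemma~\ref{lem:count} and $g_K\le2^Km$, the resulting list~$I$ has $m^{O(1/\eps^7)}$ jobs. We describe a scheduler who survives as long as $A(I)\le R\cdot\opt(I)$ holds after each batch. This proves the lemma.

A release does not increase $d(I,J)$. A rescaling halves it and then adds at most $3\eps$, by Lemma~\ref{lem:batch}. Hence $d(I,J)\le6\eps$ throughout.

\emph{Records.} For each machine of~$A$ we keep a \emph{record}, which is a starting height followed by a sequence of letters. Its \emph{value} is the starting height plus the costs of the letters. Initially the starting height is zero and there are no letters. Suppose the machine has speed~$s$. When it receives a large job, we append the size of this job. When it receives a small job, we append~$*$ if the volume of its small jobs from this phase now exceeds $\eps^2s$ times the number of stars in the record. At a rescaling we begin a new record without letters. Its starting height is half the old value, rounded down to a multiple of~$\eps^3$.

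Let $C$ be the completion time of the machine under~$A$. The cost of a large job exceeds its processing time by a factor of at most $1+\eps$. The cost of the stars exceeds the processing time of the small jobs by at most~$\eps^2$. By induction, the value is at most $(1+\eps)C+\eps^2$ at the start of a phase and at most $(1+\eps)C+2\eps^2$ during it. After a batch, every value is therefore at most
\begin{equation}\label{eq:value}
(1+\eps)R\,(E(J)+6\eps)+2\eps^2\le R\cdot E(J)+50\eps\le16.
\end{equation}
So a record has one of $16q^3+1$ starting heights and at most $16q^2$ letters, each of which is $*$ or one of the $q(2r+4)$ round numbers in $(\eps^2s,16s]$. It follows that fewer than $W$ records are possible for each speed.

\emph{Following the records with bundles.} Fix a speed~$s$ with bundle size~$g$. If $g=1$, each bundle copies the letters of one machine. Let $g>1$. For a record~$\tau$, let $X_\tau$ be the number of machines of speed~$s$ whose record begins with~$\tau$. Some bundles are \emph{active}. Each of them carries a record whose value is at least its height. We maintain the invariant that
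\begin{equation}\label{eq:inv}
\text{exactly $\fl{X_\tau/g}$ active bundles carry a record that begins with $\tau$.}
\end{equation}
In particular, at most $\fl{n_s/g}$ bundles are active. Initially this many bundles carry the initial record. A bundle may also be \emph{retired}. It is then inactive and is left alone until $L$ rescalings have passed, by which time its height is zero, as $16/2^L<\eps^3$. All other bundles are \emph{idle} and have height zero. We will retire fewer than $2W$ bundles per phase. Since $D=2LW$, an idle bundle is always available.

After $A$ has placed a batch, we process the new letters one at a time. Suppose that a record changes from $\tau$ to $\tau a$, so that $X_{\tau a}$ grows by one.
\begin{compactitem}
\item If $X_{\tau a}$ becomes~$1$, raise an idle bundle by~$a$ and retire it. This happens fewer than $W$ times per phase.
\item If $X_{\tau a}$ becomes a multiple of~$g$, take an active bundle with record exactly~$\tau$, raise it by~$a$, and give it the record~$\tau a$.
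\end{compactitem}
The bundle needed in the second case exists. Indeed, by~\eqref{eq:inv} the number of active bundles with record exactly~$\tau$ is
\begin{equation}\label{eq:exact}
\fl{X_\tau/g}-\sum_b\fl{X_{\tau b}/g}.
\end{equation}
This expression drops by one in the present step and stays nonnegative, because $\sum_bX_{\tau b}\le X_\tau$. All raises are allowed by~\eqref{eq:value}, and \eqref{eq:inv} is preserved.

At the end of a phase, let $x_\tau=X_\tau-\sum_bX_{\tau b}$ be the number of machines with record exactly~$\tau$. Expression~\eqref{eq:exact} is at least $\fl{x_\tau/g}$, and exceeds it by at most the number of letters $b$ with $X_{\tau b}>0$. Keep $\fl{x_\tau/g}$ of these bundles active and retire the others. Summed over all~$\tau$, this retires fewer than $W$ bundles. Now rescale, and renew the records of the active bundles in the same way as those of the machines. Several old records may give the same new record. A sum of floors is at most the floor of the sum, so no new record has more bundles than \eqref{eq:inv} requires. We make up any shortfall by activating idle bundles.

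\emph{Payments.} If $X_{\tau a}>0$, the record $\tau a$ has caused at least $X_{\tau a}/g$ raises by~$a$ in this phase; for $g>1$ their number is $1+\fl{X_{\tau a}/g}$. Thus the deposits cover every letter in the records of $A$'s machines. Consider the following reference way of paying. If $A$ puts a job of size~$p$ on a machine of speed~$s$, charge it to the private account of~$p$ if it is large for~$s$, and to the shared account of~$s$ otherwise. This never overdraws an account.

It remains to show that the order of payment prescribed by the game succeeds too. Divide all amounts into coins of one sufficiently small value, and run both ways of paying side by side, with the same deposits. We maintain a bijection~$\phi$ from the coins left in the reference process to those left in the game, such that $\phi(c)$ can pay for every size that $c$ can pay for. New coins are mapped to themselves. Suppose that the reference process spends $c$ on size~$p$. Then $\phi(c)$ can pay for~$p$, so the game finds a coin $c'$ to spend. By the order of the accounts, $\phi(c)$ can pay for every size that $c'$ can. If $c'\ne\phi(c)$, we map the former preimage of $c'$ to $\phi(c)$. This restores the bijection, so no payment fails.
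\end{proof}

\begin{lemma}\label{lem:upper}
A winning strategy for the scheduler in $\Gamma(R)$ yields an online algorithm on $\bs$ with competitive ratio at most $R+O(\eps)$.
\end{lemma}
\begin{proof}
We round every job up to a round size and schedule on~$\bs^+$. By Proposition~\ref{prop:plus}, these two steps lose a factor of at most $(1+\eps)(1+2\eps)$. Let $I$ be the set of rounded jobs revealed so far. The initial unit is chosen so that the first job has size in $(\frac12,1]$.

\emph{Playing the game.} The algorithm makes the adversary's moves and lets the strategy respond. When a job~$j$ arrives, it proceeds as follows.
\begin{compactenum}
\item If the size of~$j$ exceeds~$1$, rescale and start again.
\item Let $p$ be the type of~$j$. Compare the volume of the jobs of type~$p$ in this phase, including~$j$, with the volume of the batches $B_p$ released in this phase. If the former is larger, release one more batch~$B_p$. If the rules forbid this release, rescale instead and start again.
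\end{compactenum}
The job belongs to the phase in which this procedure ends. Within a phase, the released volume of each type covers the volume of the jobs of this type and exceeds it by less than one batch.

At the start of a phase, the distance between $J$ and the jobs of earlier phases is at most~$9\eps$. To see this inductively, note that by Lemma~\ref{lem:batch} the distance is then at most $12\eps$ during the phase, and at most $6\eps+3\eps$ after the next rescaling. The same argument gives $d(I,J+B_p)\le12\eps$ when a release is forbidden, and in this case $\opt(I)>2/(1+\eps)-12\eps>1$. A job of size greater than~$1$ also implies $\opt(I)>1$. So we rescale only when $\opt(I)>1$. Hence the procedure terminates, and $\opt(I)>\frac12$ at all times.

A raise produces a height of at most
\[
R(1+\eps)(\opt(I)+12\eps)+50\eps\le(R+O(\eps))\opt(I).
\]
The bound on the right remains valid under later arrivals and rescalings. It now suffices to place the jobs so that no completion time exceeds the height of its bundle by more than~$5\eps$.

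\emph{Placing the jobs.} A raise by a size~$p$ reserves a slot of size~$p$ on each machine of the bundle. A raise by~$*$ reserves volume $\eps^2s$ for small jobs on each of them, where $s$ is their speed. All amounts in the following refer to the current phase.

Each job is sent to an account. Let $j$ have type~$p$. The total paid for batches~$B_p$ exceeds the volume of the earlier jobs of type~$p$. So some account has paid more for these batches than the volume of type~$p$ it has received. We send $j$ to such an account.

Suppose it is the private account of~$p$. The private account of $p_0$ is always empty, so $p\ne p_0$ and all jobs of this type have size exactly~$p$. The volume received before~$j$ is less than the volume deposited, and both are multiples of~$p$. Hence there is an unused slot for~$j$.

Suppose it is the shared account of~$s$. For each type~$p'$, this account receives at most $p'$ more than it has paid. Every interval $(x/2,x]$ contains $q$ round numbers, so the round numbers up to $\eps^2s$ sum to at most $2q\eps^2s=2\eps s$. Thus the volume received, including~$j$, exceeds the deposits by at most $2\eps s$. Define the \emph{excess} of a machine of speed~$s$ as the volume it has received through this account minus the volume reserved on it by stars. Put $j$ on such a machine of least excess. If this excess was negative, it is now at most $\eps^2s$. Otherwise all excesses are nonnegative, and their sum is at most $2\eps s$. In both cases the excess of the chosen machine is at most $2\eps s$.

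Within a phase, the completion time of a machine therefore grows by at most $2\eps$ more than the height of its bundle. If it exceeds the height by at most $3\eps$ at the start of a phase, then it does so by at most $5\eps$ during the phase, and by at most $\frac52\eps+\eps^3\le3\eps$ at the start of the next. The required bound follows by induction.
\end{proof}

The last three lemmas yield the scheme.

\begin{theorem}\label{thm:main}
The online-list variant of $\mathrm{Q}||C_{\max}$ has a polynomial-time competitive-ratio approximation scheme for deterministic algorithms. For every speed vector of length $m\ge2$ and every $\eps\in(0,1]$, the scheme takes time $m^{O(1/\eps^7)}$, and so does each decision of the algorithm it outputs. Moreover, every deterministic online algorithm has ratio at least $\rho'$ on some list of $m^{O(1/\eps^7)}$ jobs of integral sizes.
\end{theorem}
\begin{proof}
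Make the speed vector normal. For each $R\in\{1,1+\eps,1+2\eps,\dots,6\}$, construct the graph of reachable positions of~$\Gamma(R)$. By Lemma~\ref{lem:count} it has size $m^{O(1/\eps^7)}$. Each set $J$ has at most $2m/p_0$ jobs, so by~(B) the allowed moves can be found within the time bound. Backward induction from the failed payments finds the positions from which the adversary can force a win. From all other positions the scheduler wins by avoiding this set, and we store such moves in a table.

By~(A) and Lemma~\ref{lem:lower}, the scheduler wins $\Gamma(6)$. Let $R$ be the least value on our list for which the scheduler wins. Lemma~\ref{lem:upper} turns the table into an online algorithm with ratio $R+O(\eps)$. It runs within the stated time, since the number of rescalings is polynomial in the encoding length of the input.

Every online algorithm has ratio greater than $R-\eps$ on a list of the stated kind. For $R=1$ this is trivial, and otherwise it follows from Lemma~\ref{lem:lower} for $\Gamma(R-\eps)$. Proposition~\ref{prop:emulate} transfers both conclusions to the original speeds. With $\rho'=(R-\eps)/(1+\eps)^2$ we obtain $\rho'\le\rho^*(\bs)\le\rho_{\alg}(\bs)\le(1+O(\eps))\rho'$. Decreasing $\eps$ by a constant factor completes the proof.
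\end{proof}

As the lower bound uses integral sizes only, the theorem also holds when all job sizes are required to be integers, as they are in~\cite{MW}.

\section{Machines with Worst-Case Speeds}\label{sec:worst}

To approximate $\rho^*_Q(m)$ one could apply Theorem~\ref{thm:main} to all normal speed vectors. For fixed~$\eps$, however, there are $m^{\Theta(\log m)}$ of them. Bundles reduce this number as well. We again take $\eps=2^{-r}$ with $r\ge5$ in the proofs.

\begin{lemma}\label{lem:list}
In time $m^{O(1/\eps^7)}$ one can list speed vectors of length~$m$ such that, for every $\bs$ of length~$m$, some listed vector $\bt$ satisfies $\rho^*(\bs)\le(1+O(\eps))\rho^*(\bt)$.
\end{lemma}
\begin{proof}
We may assume that $\bs$ is normal. For each speed $s$, of level~$k$ say, keep only $g_k\fl{n_s/g_k}$ machines, and call the result~$\bs^-$. This vector is normal, because $g_0=1$. The deleted speeds form a thin multiset. By the volume bound of Lemma~\ref{lem:thin}, the machines of level at most~$k$ in $\bs^-$ have total speed at least $F_k/2$. The last part of that lemma then gives $\bs\preceq_{1+2\eps}\bs^-$. By Proposition~\ref{prop:emulate}, $\rho^*(\bs)\le(1+2\eps)\rho^*(\bs^-)$.

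The vector $\bs^-$ is determined by $g_0,\dots,g_K$ and the numbers $\fl{n_s/g_k}$ for $s\in P$, where $n_s=0$ for absent speeds. The former are nondecreasing powers of two between $1$ and $2^Km\le4^K$. Writing the differences of their exponents in unary takes $O(K)$ bits. Each nonzero number $\fl{n_s/g_k}$ is at most the integer stored for speed~$s$ and height zero in the code of the initial position. By the proof of Lemma~\ref{lem:count}, these numbers together take $O(q^7\log m)$ bits.

This description can be decoded without knowing~$\bs$. We therefore decode all bit strings up to this length and keep those that describe a normal vector. We pad each of them to length~$m$ with machines of speed $\eps/m$. By Proposition~\ref{prop:emulate}, this changes its optimal ratio by a factor of at most $1+\eps$.
\end{proof}

Apply Theorem~\ref{thm:main} to every listed vector and select the one with the largest~$\rho'$. This proves our second result.

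\begin{theorem}\label{thm:worst}
Given $m\ge2$ and $\eps\in(0,1]$, one can compute in time $m^{O(1/\eps^7)}$ a speed vector $\bt$ of length~$m$ and a number $\rho'$ with $\rho'\le\rho^*(\bt)\le\rho^*_Q(m)\le(1+\eps)\rho'$.
\end{theorem}

\section{Conclusion and Further Research}\label{sec:concl}

For every fixed accuracy, nearly optimal deterministic online scheduling on related machines is possible in polynomial time, whatever the speeds are. The reason is that, at a loss of $1+\eps$, the contest between scheduler and adversary reduces to a game whose positions have $O(\eps^{-7}\log m)$ bits. The exponent of the running time is far too large to yield new numerical bounds.

Our results do not give an approximation of $\sup_m\rho^*_Q(m)$, and they do not settle the corresponding question of Megow and Wiese for identical machines. Our grouping errors must be absorbed by much faster machines. If one level has far more total speed than all faster ones, we have to count its machines almost exactly. Avoiding this would be a step towards the supremum, and towards a running time of the form $f(\eps)\cdot m^{O(1)}$.

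We also leave open whether the optimal randomized ratio can be approximated in time polynomial in~$m$. The natural state of a randomized algorithm is a distribution over positions, and our encoding does not compress such distributions.

\end{document}
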